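# A Short Convergence Proof for a Safeguarded DC Diagonal Bundle Method, and a Clustering Problem on Which the Original Method Stalls

Claude

*Autonomous unpublished manuscript*

## Abstract

The DC diagonal bundle method of Karmitsa, Bagirov and Taheri solves clustering problems by minimizing a difference of two convex (DC) functions. Its main convergence theorem asserts that, for a bounded level set, all accumulation points of the iterates are Clarke stationary. We give a short, self-contained proof of this conclusion for every infinite run that does not end in an unbroken string of concave null steps. We assume that the line searches succeed and that the null step parameter is below $1/2$, but we do not need a bounded level set. The excluded runs cannot be covered: we construct a clustering problem on which the method stays forever at a nonstationary point, so the theorem is false as printed. A cap on the number of consecutive concave directions removes these runs. For the capped method, under the same two assumptions, our proof gives the whole conclusion of the theorem.

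*Keywords:* Nonsmooth optimization, DC function, Bundle methods, Global convergence, Clustering

## 1. Introduction

Minimum sum-of-squares clustering asks for centers that minimize the mean squared distance from the data points to their nearest center. The objective is nonsmooth and nonconvex. It has been treated by nonsmooth optimization [2], by DC programming [3], and by bundle methods [1, 4]. The *DC diagonal bundle method* (DCD-Bundle, [1]) descends from the diagonal [5], limited memory [6] and variable metric [7] bundle methods. Unlike them, it switches to a *concave direction* after a null step with a negative linearization error.

The main theorem of [1], Theorem 6.8, states that every accumulation point of the method is Clarke stationary when the initial level set is bounded. (Numbers refer to the authors' manuscript.) Its proof follows Vlček and Lukšan [7], in the tradition of Kiwiel [8], and defers four arguments to Lemmas 3.2, 3.3, 3.4 and 3.6 of [7]. In that approach one expands the aggregate subgradient over past trial points and tracks their mean distance from the iterate. One then shortens the expansion by Carathéodory's theorem and extracts convergent subsequences of points, subgradients and weights. The same approach is used in [5, 6], and the recent method [4] takes its guarantee from [6]. We know of no shorter treatment of these methods.

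In this paper we replace that construction by one linear inequality. Near a nonstationary point, all pairs consisting of a subgradient and its locality measure lie in a fixed closed half-space that misses the origin. Aggregation cannot leave this half-space, so the stopping parameter stays away from zero. Each serious step then lowers the objective by a fixed amount. Once serious steps have ceased, each null step along a convex direction lowers the stopping parameter by a fixed amount. Neither can happen infinitely often.

This argument leaves out the runs that eventually consist of concave null steps only, and **for those runs Theorem 6.8 of [1] is false**. Assuming successful line searches and a null step parameter $\varepsilon_R<1/2$, as specified after (28) in [1], we prove:

- the conclusion of the theorem for all other runs of the unchanged method, without a level set assumption (Theorem 4.4);
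- the whole theorem when the number of consecutive concave directions is capped (Corollary 4.5);
- that the unchanged method can stall on a clustering problem with two centers on a line (Theorem 5.1).

The ingredients of the proof are classical. The use of convex hulls of nearby subgradients goes back to Goldstein [9]. Carrying an affine inequality through aggregation is how Kiwiel [10] treats convex functions, with the subgradient inequality in the role of our half-space. Arguing by uniform descent near a nonstationary point follows Polak [11]. The null step estimate is the standard one of Wolfe [12]; see also [7, 8, 13]. What we add is the half-space in the space of pairs, the resulting shortcut, and the counterexample.

Section 2 fixes notation and Section 3 describes the method. Section 4 contains the convergence proof, Section 5 the counterexample, and Section 6 concluding comments.

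## 2. Notations and Background

We write $\|\cdot\|$ for the Euclidean norm, $[x]_i$ for the $i$th coordinate of $x$, and $t_+=\max\{t,0\}$. Open and closed balls are denoted by $B_r(x)$ and $\bar B_r(x)$.

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, with Clarke subdifferential $\partial f$. A point $x$ is *Clarke stationary* if $0\in\partial f(x)$. We use two basic facts [14, Propositions 2.1.2 and 2.1.5].

- The sets $\partial f(x)$ are nonempty, convex and compact, and they are uniformly bounded when $x$ ranges over a bounded set.
- The map $\partial f$ is *upper semicontinuous*: an open set containing $\partial f(x)$ contains $\partial f(z)$ for all $z$ near $x$.

The method minimizes $f=f_1-f_2$, where $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex and $f_1$ is continuously differentiable. Such an $f$ is locally Lipschitz, and $\partial f=\nabla f_1-\partial f_2$. For data $a^1,\dots,a^N$ and centers $x=(x^1,\dots,x^q)$, the *cluster function* and its components are

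$$
f(x)=\frac1N\sum_{i=1}^N\min_j\|x^j-a^i\|^2,\qquad
f_1(x)=\frac1N\sum_{i=1}^N\sum_{j=1}^q\|x^j-a^i\|^2,\qquad f_2=f_1-f. \tag{1}
$$

Here $f_1$ has the constant Hessian $2I$.

## 3. Diagonal Bundle Method for DC Problems

We restate Algorithms 5.1 and 5.2 of [1], writing $D_k$ and $E_k$ for the matrices called $D_{1,k}$ and $D_{2,k}$ there.

*Matrix Updating.* The method stores the latest $m_c$ corrections $(s,u_1,u_2)$. Here $s$ is a search direction and $u_l$ is the change in the (sub)gradient of $f_l$ over the step $s$. Summing over the stored corrections, put

$$
b_{l,i}=\frac{\sum [s]_i[u_l]_i}{\sum [s]_i^2} \tag{2}
$$

if this quotient is defined and exceeds $1/\mu_{\max}$, and $b_{l,i}=1/\mu_{\max}$ otherwise. An update of $D$ (for $l=1$) or of $E$ (for $l=2$) yields the diagonal matrix with entries $\max\{\mu_{\min},1/b_{l,i}\}$. These entries lie in $[\mu_{\min},\mu_{\max}]$, which is all that Section 4 uses about (2).

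*Algorithms.* The parameters are $0<\varepsilon_L<\varepsilon_R<1/2$, $\gamma>0$, $\varepsilon\ge0$, $0<\mu_{\min}<\mu_{\max}$ and $m_c\ge1$. The range of $\varepsilon_R$ is discussed in Remark 5.2.

**Algorithm 3.1.** DCD-Bundle.

**Step 0.** Choose $x_1$ and set $D_1=I$, $k=1$.

**Step 1.** (*Reset*) Set $m=k$ and $(\tilde\xi_k,\tilde\beta_k)=(g_m,0)$, where $g_m\in\partial f(x_m)$.

**Step 2.** (*Convex direction*) Set $d_k=-D_k\tilde\xi_k$.

**Step 3.** (*Stopping test*) Set $w_k=\tilde\xi_k^TD_k\tilde\xi_k+2\tilde\beta_k$. Stop if $w_k<\varepsilon$ or $w_k=0$.

**Step 4.** Set $y_{k+1}=x_k+d_k$, take $g_{k+1}\in\partial f(y_{k+1})$, and store the correction
$$s=d_k,\qquad u_1=\nabla f_1(y_{k+1})-\nabla f_1(x_k),\qquad u_2=u_1-(g_{k+1}-g_m).$$

**Step 5.** (*Serious step*) If $f(y_{k+1})\le f(x_k)-\varepsilon_Lw_k$, set $x_{k+1}=y_{k+1}$, obtain $D_{k+1}$ by an update, increase $k$ and go to Step 1.

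**Step 6.** (*Line search and aggregation*) Find a trial point $z_{k+1}=x_k+td_k$ with $t\in(0,1]$, and $\xi_{k+1}\in\partial f(z_{k+1})$, such that

$$
-\beta_{k+1}+d_k^T\xi_{k+1}\ge-\varepsilon_Rw_k, \tag{3}
$$

where

$$
\beta_{k+1}=\max\bigl\{|f(x_k)-f(z_{k+1})+td_k^T\xi_{k+1}|,\ \gamma\|z_{k+1}-x_k\|^2\bigr\}. \tag{4}
$$

Let the pair $(\tilde\xi_{k+1},\tilde\beta_{k+1})$ minimize $\xi^TD_k\xi+2\beta$ over

$$
(\xi,\beta)\in\operatorname{conv}\bigl\{(g_m,0),\ (\xi_{k+1},\beta_{k+1}),\ (\tilde\xi_k,\tilde\beta_k)\bigr\}. \tag{5}
$$

**Step 7.** (*Null step*) Set $x_{k+1}=x_k$. Obtain $D_{k+1}$ by an update if $k=m$, and set $D_{k+1}=D_k$ otherwise. Compute
$$\alpha=f(x_k)-f(y_{k+1})+d_k^Tg_{k+1}$$
and increase $k$. If $\alpha\ge0$, go to Step 2. Otherwise the null step is called *concave*; go to Step 8.

**Step 8.** (*Concave direction*) Obtain $E_k$ by an update. Take the least $p\in(0,1)$ for which $H_k=pD_k-(1-p)E_k$ is positive semidefinite. Set $d_k=-H_k\tilde\xi_k$ and go to Step 3.

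*Safeguard.* Fix any integer $J\ge1$. The *safeguarded* algorithm has one additional rule: if the last $J$ directions all came from Step 8, then Step 7 is followed by Step 2, whatever the sign of $\alpha$. This rule is not in [1].

The outer algorithm aims at *inf-stationarity*, that is, $\partial f_2(x)=\{\nabla f_1(x)\}$, up to a tolerance $\varepsilon>0$. It uses a parameter $\varepsilon_T\in(0,1/2]$.

**Algorithm 3.2.** Approximate inf-stationary points.

**Step 1.** Run Algorithm 3.1 from the current point and call its output $x^*$.

**Step 2.** Stop if $\partial f_2(x^*)\subset B_\varepsilon(\nabla f_1(x^*))$.

**Step 3.** Take $\zeta\in\partial f_2(x^*)$ with $\rho=\|\zeta-\nabla f_1(x^*)\|\ge\varepsilon$, and put $e=(\zeta-\nabla f_1(x^*))/\rho$. Move to $x^*+te$, where $t>0$ is the largest number with $f(x^*+te)\le f(x^*)-\varepsilon_Tt\rho$. Go to Step 1.

## 4. Global Convergence

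Throughout this section the parameters are as in Section 3; in particular, $\varepsilon_R<1/2$. Everything up to Theorem 4.4 holds with or without the safeguard. As in [1], we study the sequences that the algorithm generates, so its line search must return.

**Assumption 1.** Whenever Step 6 is reached, a trial point satisfying (3) is found.

In [1] this is quoted as a known fact. We list it as an assumption because it can fail. For $f(x)=x^2$, $x_1=1/2$ and $\gamma=2$, we have $w_1=1$, while the left side of (3) is $-2t^2+2t-1\le-1/2$.

**Remark 4.1.** The diagonal entries of $D_k$ lie between $\underline\mu=\min\{1,\mu_{\min}\}$ and $\bar\mu=\max\{1,\mu_{\max}\}$. Comparing the minimizer in (5) with $(g_m,0)$ gives $\underline\mu\|\tilde\xi_k\|^2\le\bar\mu\|g_m\|^2$, which also holds after Step 1. Moreover, $\|d_k\|\le\bar\mu\|\tilde\xi_k\|$, because $0\preceq H_k\preceq D_k$. Since $g_m\in\partial f(x_k)$, the trial points stay bounded when $x_k$ ranges over a bounded set $X$. Hence there is $M=M(X)$ such that

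$$
\|\tilde\xi_k\|\le M\quad\text{and}\quad\|\xi_{k+1}\|\le M\qquad\text{at every null step with }x_k\in X. \tag{6}
$$

**Lemma 4.1.** *If $0\notin\partial f(\bar x)$, then there are $r,c>0$ such that*

$$
w_k\ge c\quad\text{whenever }x_k\in\bar B_r(\bar x). \tag{7}
$$

*Proof.* Separating $0$ from the compact convex set $\partial f(\bar x)$, choose $v$ with $v^T\xi>1$ on that set. By upper semicontinuity there is $r>0$ such that $v^T\xi>1$ for all $\xi\in\partial f(z)$ with $z\in\bar B_{2r}(\bar x)$. Take $M$ from (6) for $X=\bar B_r(\bar x)$, and put $C=(1+M\|v\|)/(\gamma r^2)$. We claim that every pair formed while $x_k\in X$ satisfies

$$
v^T\xi+C\beta\ge1. \tag{8}
$$

For $(g_m,0)$, and for $(\xi_{k+1},\beta_{k+1})$ with $\|z_{k+1}-x_k\|\le r$, this follows from the choice of $r$. If $\|z_{k+1}-x_k\|>r$, it follows from (4) and (6), since then $C\beta_{k+1}\ge1+M\|v\|$. Aggregates are convex combinations of such pairs formed since the last reset, so they satisfy (8) as well. Thus, for $x_k\in X$,

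$$
1\le v^T\tilde\xi_k+C\tilde\beta_k\le\|v\|\sqrt{w_k/\underline\mu}+Cw_k/2,
$$

which bounds $w_k$ away from zero. □

**Theorem 4.2.** *If Algorithm 3.1 stops with $w_k=0$, then $x_k$ is Clarke stationary.*

*Proof.* Otherwise Lemma 4.1 with $\bar x=x_k$ would give $w_k>0$. □

**Lemma 4.3.** *Let $\bar x$ be an accumulation point of an infinite run, and let (7) hold for some $r,c>0$. Then Step 2 is executed only finitely often.*

*Proof.* The values $f(x_k)$ are nonincreasing, so they are bounded below by $f(\bar x)$. A serious step from $X=\bar B_r(\bar x)$ lowers $f$ by at least $\varepsilon_Lc$, so there are only finitely many such steps. The run visits $X$ at arbitrarily late iterations, and null steps do not move it. Hence, from some iteration on, $x_k$ is one and the same point of $X$, all steps are null, and $D_k=D$ is constant by Step 7.

For these $k$, the number $w_{k+1}$ is the minimum value in (5), so $w_{k+1}\le w_k$. If in addition $d_k$ comes from Step 2, then (3) and the definition of $w_k$ give

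$$
\tilde\xi_k^TD\xi_{k+1}+\beta_{k+1}\le\varepsilon_Rw_k,\qquad
\tilde\xi_k^TD\tilde\xi_k+\tilde\beta_k\ge w_k/2. \tag{9}
$$

Compare the minimizer in (5) with $(1-\lambda)(\tilde\xi_k,\tilde\beta_k)+\lambda(\xi_{k+1},\beta_{k+1})$, where $\lambda\in(0,1]$. With $\Delta=\xi_{k+1}-\tilde\xi_k$, relations (6), (7) and (9) yield

$$
\begin{aligned}
w_{k+1}&\le w_k+2\lambda\bigl(\tilde\xi_k^TD\Delta+\beta_{k+1}-\tilde\beta_k\bigr)+\lambda^2\Delta^TD\Delta\\
&\le w_k-\lambda(1-2\varepsilon_R)c+4\lambda^2\bar\mu M^2 .
\end{aligned}
$$

For a small fixed $\lambda$, this is a decrease by a positive amount independent of $k$. Since $w_k\ge0$, it can occur only finitely often. □

**Theorem 4.4.** *Let Assumption 1 hold and let $\varepsilon_R<1/2$. If a run of Algorithm 3.1 executes Step 2 infinitely often, then all accumulation points of $(x_k)$ are Clarke stationary.*

*Proof.* A nonstationary accumulation point would satisfy (7) by Lemma 4.1, contradicting Lemma 4.3. □

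Step 2 follows every serious step and every null step that is not concave. Thus the only infinite runs left out are those that end in an unbroken string of concave null steps and concave directions. The safeguarded algorithm has no such runs.

**Corollary 4.5.** *Let Assumption 1 hold, let $\varepsilon_R<1/2$, and let $\mathcal L=\{x\mid f(x)\le f(x_1)\}$ be bounded. For $\varepsilon=0$, the safeguarded algorithm either stops at a Clarke stationary point or generates a bounded sequence whose accumulation points are all Clarke stationary. For $\varepsilon>0$, it stops after finitely many iterations.*

*Proof.* The iterates lie in $\mathcal L$, and an infinite safeguarded run executes Step 2 infinitely often. For $\varepsilon=0$, apply Theorems 4.2 and 4.4. For $\varepsilon>0$, an infinite run would have an accumulation point and satisfy (7) with $c=\varepsilon$, contradicting Lemma 4.3. □

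**Remark 4.2.** These proofs use only that $f$ is locally Lipschitz and that the algorithm receives elements of $\partial f$. They therefore also cover nonsmooth $f_1$, as in [1, Remark 6.2].

For completeness we treat the outer algorithm. The argument is that of [1, Lemma 6.9], with uniform continuity replacing the Lipschitz condition on $\nabla f_1$.

**Proposition 4.6.** *Under the hypotheses of Corollary 4.5, Algorithm 3.2 with the safeguarded inner algorithm stops after finitely many iterations. Its output satisfies $\partial f_2(x^*)\subset B_\varepsilon(\nabla f_1(x^*))$.*

*Proof.* All iterates lie in the compact set $\mathcal L$, so every inner run is finite by Corollary 4.5. Also, $f$ is bounded below. Choose $\tau>0$ such that $\|\nabla f_1(z)-\nabla f_1(x)\|\le\varepsilon/2$ for $x\in\mathcal L$ and $\|z-x\|\le\tau$. In Step 3, convexity of $f_1$ and $f_2$ gives

$$
f(x^*+\tau e)-f(x^*)\le\tau e^T\bigl(\nabla f_1(x^*+\tau e)-\zeta\bigr)\le\tau(-\rho+\varepsilon/2)\le-\varepsilon_T\tau\rho .
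$$

The admissible step sizes $t\ge\tau$ thus form a nonempty compact set. The largest one lowers $f$ by at least $\varepsilon_T\tau\varepsilon$, so Step 3 is executed only finitely often. □

## 5. A Clustering Problem on Which the Original Method Stalls

The first inequality in (9) requires $d_k=-D_k\tilde\xi_k$. So does the argument from [7] that is invoked at the end of the proof of [1, Lemma 6.7]. For a concave direction, (3) controls $\tilde\xi_k^TH_k\xi_{k+1}$ instead, and $H_k$ is singular. The next result shows that this gap cannot be closed.

**Theorem 5.1.** *Let $0<\varepsilon_L<\varepsilon_R<1/2$, $0<\gamma\le1$, $0<\mu_{\min}\le2/5$, $\mu_{\max}\ge1/2$, $m_c\ge1$ and $0\le\varepsilon\le\gamma/72$. There are a cluster function (1) with two centers on the real line and a point $x_1$ with the following properties. The level set at $x_1$ is bounded, $0\notin\partial f(x_1)$, and Algorithm 3.1 without the safeguard has an infinite run with $x_k=x_1$ for all $k$.*

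*Proof.* Let $\ell$ be a sufficiently large integer, and put

$$
\eta=1/\ell,\qquad\kappa=\eta/100,\qquad N=\ell^4,\qquad L=\ell^3/2,\qquad R=(2\ell+3)L .
$$

Constants in $O(\cdot)$ do not depend on $\ell$ or $k$. Take $x_1=(-L,L)$ and the following data.

| Position | $-L+1/2$ | $\kappa/2$ | $1/2$ | $R$ |
|---|---|---|---|---|
| Number of points | $N-2\ell-2$ | $1$ | $2\ell$ | $1$ |

*The level set.* Since $N/4\le L^2$, we have
$$Nf(x_1)\le\bigl(1+(2\ell+1)+(2\ell+2)^2\bigr)L^2<R^2.$$
The mean of the data is negative, so their variance $V$ satisfies $NV>R^2$. Outside a sufficiently large ball, either both centers are far from the data or one center is nearest to all data points. In both cases $f\ge V>f(x_1)$. Hence the level set is bounded.

*The objective near $x_1$.* Let $h=(h_1,h_2)$ with $\|h\|\le2$, and put $\sigma=h_1+h_2$ and $\theta=1-(2\ell+2)/N$. At $x_1+h$, the leftmost data points belong to the first center and $R$ belongs to the second. A point $a\in\{\kappa/2,1/2\}$ contributes
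$$(L+h_2-a)^2-(2L+h_2-h_1)(\sigma-2a)_+$$
to $Nf$. Summing, and using $2L/N=\eta$, we get

$$
\begin{aligned}
f(x_1+h)-f(x_1)={}&\theta(h_1^2-h_1)+(1-\theta)h_2^2-\Bigl(\eta+\frac{\kappa+2\ell}N\Bigr)h_2\\
&-\Bigl(\eta+\frac{h_2-h_1}N\Bigr)\bigl((\sigma-\kappa)_++2\ell(\sigma-1)_+\bigr).
\end{aligned}
$$

Writing $\approx$ for equality up to $O(\eta^3)$, this gives

$$
f(x_1+h)-f(x_1)\approx h_1^2-h_1-\eta h_2-\eta(\sigma-\kappa)_+-2(\sigma-1)_+ \tag{10}
$$

and

$$
\nabla f(x_1+h)\approx
\begin{cases}
(2h_1-1,\ -\eta), & \sigma<\kappa,\\
(2h_1-1-\eta,\ -2\eta), & \kappa<\sigma<1,\\
(2h_1-3-\eta,\ -2-2\eta), & \sigma>1.
\end{cases} \tag{11}
$$

In particular, $f$ is smooth near $x_1$ and $g_1\approx(-1,-\eta)$, so $x_1$ is not stationary.

*Bounds on the aggregates.* Suppose that the iterate has not moved and that all trial points so far have $\|h\|\le2$ and $\sigma<1$. By (4) and (11), the pair $(g_1,0)$ and all trial pairs satisfy

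$$
\eta/2\le-[\xi]_2\le3\eta,\qquad -[\xi]_1+2\beta/\gamma\ge1/3. \tag{12}
$$

Indeed, the last left side is at least $1-2h_1+2h_1^2-O(\eta^3)\ge1/2-O(\eta^3)$. The aggregates inherit (12), so $\|\tilde\xi_k\|\ge1/6$ or $\tilde\beta_k\ge\gamma/12$. If $D_k=I/2$, it follows that

$$
w_k\ge\gamma/72. \tag{13}
$$

*The first iteration.* Here $d_1\approx(1,\eta)$ and $w_1=1+O(\eta^2)$, and $y_2$ has $\sigma>1$. By (10) and (11),
$$f(y_2)-f(x_1)=O(\eta),\qquad \alpha=-1+O(\eta).$$
The step is therefore a concave null step. Take $t=1-\varepsilon_R$. The trial point has $\kappa<\sigma<1$, with $\beta_2=t^2+O(\eta)$ and $d_1^T\xi_2=2t-1+O(\eta)$. The left side of (3) is $-\varepsilon_R^2+O(\eta)$, so (3) holds.

Since $u_1=2s$, the update gives $D_2=I/2$, and subsequent null steps keep this matrix. Also $u_2\approx(2+\eta,\,2+3\eta)$, so the first correction satisfies

$$
[u_2]_1/[s]_1=2+O(\eta),\qquad [u_2]_2/[s]_2\ge5/2 .
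$$

*Later iterations.* We show by induction that each iteration $k\ge2$ is a concave null step whose trial point has $\sigma<1$ and whose correction satisfies

$$
s=(0,\delta),\qquad \eta/76\le\delta\le3\eta/2,\qquad [u_2]_2/\delta\ge5/2 .
$$

Write $E_k=\operatorname{diag}(e_1,e_2)$. The quotient (2) is a weighted mean of the stored ratios $[u_2]_i/[s]_i$ with $[s]_i\neq0$. Hence $e_2\le2/5$. While the first correction is stored we have $e_1=1/2+O(\eta)$, and afterwards $e_1=\mu_{\max}$. In both cases $e_1\ge9/20$. Step 8 therefore gives

$$
p=\frac{2e_1}{1+2e_1},\qquad H_k=\operatorname{diag}(0,\omega),\qquad \omega=\frac{e_1-e_2}{1+2e_1}\in\Bigl[\frac1{38},\frac12\Bigr].
$$

By (12), $d_k=(0,\delta)$ with $\eta/76\le\delta\le3\eta/2$. Thus $\kappa<\delta<1$, and (10) and (11) yield

$$
f(y_{k+1})-f(x_1)\approx-2\eta\delta+\eta\kappa,\qquad
\alpha\approx-\eta^2/100,\qquad [u_2]_2\approx2\delta+\eta .
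$$

Hence $\alpha<0$ and $[u_2]_2/\delta\ge5/2$. By (13) the algorithm does not stop. The change in $f$ is $O(\eta^2)$, so (13) also shows that the serious step test fails. Finally, for every $t\in(0,1]$ the trial point has $\sigma<1$ and the left side of (3) is $O(\eta^2)$, so (3) holds by (13). This completes the induction. □

**Remark 5.1.** The example is insensitive to several choices.

- The first line search rejects trial points with $\sigma>1$, where the left side of (3) is $-2+O(\eta)$. So every run stalls, unless its first trial point lies exactly on the line $\sigma=1$.
- The proof is unchanged if a vanishing denominator in (2) is handled by keeping the old matrix entry.
- The run with first step size $1-\varepsilon_R$ stays away from the line $\sigma=1$. Repeated data points can thus be made distinct by a perturbation that is absorbed in the $O(\eta^3)$ terms.
- Adding $\operatorname{dist}(x,\bar B_2(x_1))^2$ to $f_1$ leaves the run unchanged and makes *all* level sets bounded, as in [1, Assumption 2].

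**Remark 5.2.** The text of [1] requires $\varepsilon_R<1/2$, but the input line of its Algorithm 5.1 allows $\varepsilon_R<1$. The wider range fails even with convex directions only. Let $f_2=0$, and let $f_1$ be a smooth convex function on $\mathbb R$ that equals $|x|$ for $|x|\ge1/16$. Take $x_1=1/8$, $\gamma=\mu_{\min}=1$, $\varepsilon=0$ and $\varepsilon_R=3/4$.

The first step is null, and $t=1$ gives the trial pair $(-1,1)$, the aggregate $(1/2,1/4)$ and $D_2=1$. Then $d_2=-1/2$ and $w_2=3/4$, and the step is null again. The choice $t=1/8$ gives the pair $(1,1/256)$, which satisfies (3) and leaves the aggregate unchanged. This iteration can repeat forever at the nonstationary point $x_1$.

## 6. Conclusions

The convergence analysis of DCD-Bundle reduces to two estimates. The half-space (8) keeps $w_k$ away from zero near a nonstationary point, and a comparison along one segment lowers $w_k$ at null steps with convex directions. For successful line searches and $\varepsilon_R<1/2$, they give Clarke stationarity of all accumulation points whenever convex directions recur.

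The printed algorithm does not force convex directions to recur, and it can stall on a clustering problem. Any finite cap on consecutive concave directions restores the theorem. The counterexample concerns the printed algorithm only; we make no claim about the software or the numerical results of [1].
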